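# A Sharp Dimension Condition for Subsampling in Spline Single Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Smithson, Li and Peng (2024) studied the weighted subsampling estimator in a penalized spline single index model with $p$ covariates, $d$ basis functions and subsample size $r$. They proved asymptotic normality for $p+d=o(r^{1/5})$ and suggested that this rate cannot be improved. We replace it by $K(p+K)=o(r^{1/2})$, where $K$ is an effective number of basis functions. For cubic splines on equally spaced knots, one can take $K=d$ without a penalty, and $K=\lambda^{-1/4}$ under the roughness penalty, however large $d$ is. In particular, $p=o(r^{1/2})$ suffices for fixed $d$.

The result concerns local minimizers, quadratic penalties and any sampling distribution on the $n$ data points with $n\pi_i\ge l_0>0$. It assumes a positive definite Hessian, a smooth link with approximation error $O(1/K)$, a bounded index whose values do not cluster, and size and moment bounds on the covariates and residuals. The condition is sharp: for unpenalized cubic splines and every sequence with $d(p+d)/r^{1/2}\to\tau_0\in(0,\infty)$, we construct a model and probabilities with $1/3\le n\pi_i\le3$ for which the normal approximation has a nonvanishing shift. For bounded $K$ and $p\log^4r=o(r^{1/2})$, we also cover the untruncated A-optimal distribution, provided the residuals are bounded and do not accumulate at zero, and the gradients have comparable lengths.

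***Keywords*** A-optimality · Asymptotic normality · Growing dimension · Penalized spline · Single index model · Subsampling

## 1 Introduction

A single index model (SIM) describes a response through an unknown function of one linear combination of the covariates. Yu and Ruppert (2002) estimate the function by a penalized spline, which leads to a nonconvex least squares problem. For massive data, one may solve this problem on a random subsample with inverse probability weights, as Wang, Zhu and Ma (2018) did for logistic regression. It is then natural to ask how many parameters a subsample of size $r$ can support.

The closest work is Smithson, Li and Peng (2024), referred to as SLP below. Their Theorem 1 and Remark 1 give a linear representation and asymptotic normality for $p+d=o(r^{1/5})$. They regard this rate as the limit for penalized SIM, and they regard truncation of the A-optimal probabilities as indispensable. Wang, Jiang and Yu (2026) study subsampling in a SIM with local polynomial smoothing, for fixed dimension and probabilities bounded above and below. Li, Zhang and Yuan (2025) obtain normality for subsampled generalized estimating equations when $p^3=o(r)$. For full samples, Andresen (2014) derives the limit law of a wavelet sieve estimator of the index under $(p+d)^5=o(n)$, and Kuchibhotla and Patra (2020) treat smoothing splines for fixed $p$.

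For smooth parametric problems, the square root of the sample size is a familiar barrier; see Portnoy (1988), He and Shao (2000) and Lin *et al.* (2024). Larger dimensions can be handled in models with more structure, such as ridge regression under uniform subsampling (Lam, Dörnemann and Dette, 2026). These results do not settle the spline SIM. There the derivatives of the basis grow with the number of knots, and a roughness penalty controls the second derivative of the link only in mean square.

## 2 Overview of the Model and the Results

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\in\mathbb R^p$. They need not be identically distributed, so both fixed and random designs are allowed. The working model is
$$y_i=m_0(\beta_0^tx_i)+\epsilon_i .\tag{2.1}$$
Let $\mathcal S\subset C^1(\mathbb R)$ be spanned by $d$ nonrandom basis functions, and let $P$ be a nonnegative quadratic form on $\mathcal S$. For $\theta=(\phi,m)\in\mathbb R^{p-1}\times\mathcal S$, put
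$$\beta(\phi)=\frac{(1,\phi^t)^t}{\sqrt{1+\|\phi\|^2}},\qquad f_\theta(x)=m(x^t\beta(\phi)).$$

Draw $r\le n$ observations with replacement according to probabilities $\pi_i$, which may depend on all the data. Put $w_i=1/(n\pi_i)$ and mark sampled quantities by a star. For a function $F$ of an observation, write
$$\mathbb MF=\frac1n\sum_{i=1}^n\mathrm EF_i,\qquad \mathbb M_nF=\frac1n\sum_{i=1}^nF_i,\qquad \mathbb M^*F=\frac1r\sum_{j=1}^rw_j^*F_j^*,$$
and set $\mathbb G_n=\mathbb M_n-\mathbb M$ and $\mathbb G^*=\mathbb M^*-\mathbb M_n$. The full data and subsampling estimators are based on
$$Q(\theta;\mathbb Q)=\mathbb Q(y-f_\theta(x))^2+\lambda P(m)\tag{2.2}$$
with $\mathbb Q=\mathbb M_n$ and $\mathbb Q=\mathbb M^*$, respectively. The penalty parameter $\lambda\ge0$ is nonrandom.

Under the assumptions of Section 3, our condition $K(p+K)=o(\sqrt r)$ takes the following forms.

| Basis and penalty | $K$ | Sufficient condition |
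|---|---|---|
| Fixed basis | $1$ | $p=o(r^{1/2})$ |
| Cubic splines, no penalty | $d$ | $d(p+d)=o(r^{1/2})$, for instance $p+d=o(r^{1/4})$ |
| Cubic splines, $P(m)=\int m''^2$, any $d\ge\lambda^{-1/4}$ | $\lambda^{-1/4}$ | $p\lambda^{-1/4}+\lambda^{-1/2}=o(r^{1/2})$ |

The proof has two main steps. First, we work in a small ball around the linear approximation of the estimator. On this ball every fitted index moves by nearly its typical amount, which is far less than its worst-case amount. Second, we use cancellation among the residuals to control the terms involving the second derivative of the spline. The lower bound comes from sampling probabilities that oscillate at the scale of the knots.

Several ingredients are borrowed. Locating a solution through the sign of the gradient on a sphere follows Chatterjee and Bose (2005) and SLP. Uniform control of fitted values in growing dimension goes back at least to Portnoy (1985). The two regimes of penalized splines, governed by the knots or by the penalty, are described by Claeskens, Krivobokova and Opsomer (2009). The bias formula in Section 5 has the classical form of Rilstone, Srivastava and Ullah (1996); versions of it appear in SLP and in Lin *et al.* (2024).

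Section 3 states the main theorem and gives examples. Section 4 treats the A-optimal distribution. Section 5 gives the bias and the sharpness result. Section 6 contains the proofs.

## 3 Asymptotic Normality of the Subsampling Estimator

In this section we state the assumptions, the main theorem and a variance estimator.

### 3.1 Notation and Assumptions

Limits are taken as $r\to\infty$. Everything may depend on $r$, except an interval $[a,b]$ and the positive constants $c$, $C$ and $l_0$. The values of $c$ and $C$ may change from line to line. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the subsample, while $\mathrm P^*$ and $\mathrm E^*$ are conditional on the data.

For $h=(u,v)\in\mathbb R^{p-1}\times\mathcal S$, let
$$\|h\|^2=\|u\|^2+\|v\|^2,\qquad \|v\|^2=\int_a^bv^2+\lambda P(v).$$
We assume that this is a norm, and we use its inner product to identify linear forms with vectors.

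Fix a nonrandom target $\theta_\circ=(\phi_\circ,m_\circ)$, and put $T=x^t\beta(\phi_\circ)$ and $e=y-f_{\theta_\circ}(x)$. Let $L(h)$ and $B(h_1,h_2)$ be the first and second derivatives of $f_\theta(x)$ at $\theta_\circ$; they are written out in (6.4). Define symmetric operators $A$ and $H$ and the influence vector $S$ by
$$\langle Ah,h\rangle=L(h)^2-eB(h,h),\qquad \langle Hh,h\rangle=\mathbb M\langle Ah,h\rangle+\lambda P(v),\qquad S=eH^{-1}L.\tag{3.1}$$

The assumptions involve a number $K\ge1$ and the interval $I=[a-1/K,\,b+1/K]$.

**A1** For each $g\in\mathcal S$, $g'$ is absolutely continuous on $I$ and $\int_Ig''^2\le CK^4\|g\|^2$.

**A2** The target $\theta_\circ$ is a stationary point of $Q(\cdot\,;\mathbb M)$, $\|\phi_\circ\|\le C$, and $\langle Hh,h\rangle\ge c\|h\|^2$. On $I$, $|m_\circ'|\le C$, $|m_\circ''|\le CK$, and $m_\circ''$ is Lipschitz with constant $CK^2$.

**A3** Almost surely $\|x_i\|\le C\sqrt p$ and $T_i\in[a,b]$. For all unit vectors $u\in\mathbb R^p$ and all intervals $J$ of length $|J|\ge r^{-1/2}$,
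$$\mathbb M\big[(1+|x^tu|^3)\mathbf 1(T\in J)\big]\le C|J|.$$

**A4** Almost surely $|e_i|\le r^{1/20}$, $\mathrm E(e_i^4\mid x_i)\le C$ and $|\mathrm E(e_i\mid x_i)|\le\alpha$, where $\alpha\le C/K$.

**A5** For all $i$, $n\pi_i\ge l_0$.

The model (2.1) need not hold exactly, since A4 allows an approximation error $\alpha$. Put
$$q=p+K,\qquad \rho=\sqrt{q/r},\qquad \tau=Kq/\sqrt r,\qquad R=r^{-1/2}\log r .$$

The objective (2.2) is not convex, and our results are local. We call $\hat\theta$ and $\hat\theta^*$ *local solutions* if, with probability tending to one, they are stationary points of $Q(\cdot\,;\mathbb Q)$ within distance $R$ of $\theta_\circ+(\mathbb Q-\mathbb M)S$, for $\mathbb Q=\mathbb M_n$ and $\mathbb Q=\mathbb M^*$ respectively.

For a nonrandom unit vector $\ell$, let
$$s_n^2=\mathrm{Var}^*\big(w_1^*\langle\ell,S_1^*\rangle\big).\tag{3.2}$$
This is the usual sandwich variance. We call $\ell$ *nondegenerate* if $1/s_n=O_P(1)$. This requirement takes the place of the condition number assumption in SLP.

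### 3.2 The Main Theorem

**Theorem 1** *(Asymptotic Normality)* *Assume A1–A5 and $K(p+K)=o(\sqrt r)$. Then local solutions exist and can be chosen to be local minimizers. Any local solutions satisfy*
$$\|\hat\theta^*-\hat\theta\|=O_P(\rho),\qquad \sqrt r\,\big\|\hat\theta^*-\hat\theta-\mathbb G^*S\big\|=o_P(1).\tag{3.3}$$
*For every nondegenerate $\ell$, with $\Phi$ the standard normal distribution function,*
$$\sup_t\Big|\mathrm P^*\big(\sqrt r\,\langle\ell,\hat\theta^*-\hat\theta\rangle/s_n\le t\big)-\Phi(t)\Big|=o_P(1).\tag{3.4}$$

The variance can be estimated from the subsample alone. Let $\hat e$ and $\hat L$ be the residual and the gradient of $f_\theta$ at $\hat\theta^*$. Define $\hat H$ by $\langle\hat Hh,h\rangle=\mathbb M^*\hat L(h)^2+\lambda P(v)$. Let $\hat s^2$ be the sample variance of the $r$ numbers $w_j^*\hat e_j^*\hat L_j^*(\hat H^{-1}\ell)$.

**Corollary 1** *If, in addition, $K\alpha\to0$, then (3.4) holds with $\hat s$ in place of $s_n$.*

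**Example 1** *(A fixed basis)* Take a fixed basis that is linearly independent on $[a,b]$ and has Lipschitz second derivatives, with fixed $P$ and bounded $\lambda$. Then A1 holds with $K=1$, and our norm is equivalent to the Euclidean norm of the coefficients.

Regard the whole data set as nonrandom, so that $\mathbb M=\mathbb M_n$, and take $\theta_\circ=\hat\theta$. Then A2–A4 are deterministic conditions on the full data fit, and A4 says that its residuals are bounded. Now $2H$ is the full data Hessian and $s_n$ is the standardization used by SLP. Theorem 1 gives their consistency, linear representation and normal limit for $p=o(r^{1/2})$.

**Example 2** *(A growing basis)* Let the data be i.i.d. from (2.1), with bounded centered errors independent of $x$. Let $m_0\in C^2(\mathbb R)$ be fixed and nonconstant on $[a,b]$, and let $\beta_{0,1}\ge c$. Write $x=T\beta_0+Z$ with $Z\perp\beta_0$. Suppose that $T$ has a density on $[a,b]$ between $c$ and $C$, that $\|Z\|\le C\sqrt p$, and that for unit $u\perp\beta_0$,
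$$\mathrm E(Z\mid T)=0,\qquad \mathrm E\big((Z^tu)^2\mid T\big)\ge c,\qquad \mathrm E\big(|Z^tu|^3\mid T\big)\le C.$$
Use cubic splines with equally spaced knots, with $K\to\infty$, in either of two ways:

(i) The knots span $[a,b]$, the end pieces are continued polynomially, $\lambda=0$, and $K=d$.

(ii) The knots span $I_0=[a-1,b+1]$, $P(m)=\int_{I_0}m''^2$, $K=\lambda^{-1/4}$, and $d\ge K$ is arbitrary.

We verify A1–A4. Condition A1 is the inverse inequality for polynomials in case (i), and is immediate in case (ii). Let $\beta(\phi_\circ)=\beta_0$, so that A3 holds. Let $m_\circ$ minimize $\mathrm E(m_0-m)(T)^2+\lambda P(m)$. Since $\mathrm E(Z\mid T)=0$, the point $\theta_\circ$ is stationary.

Some spline $\tilde m$ satisfies $|\tilde m-m_0|\le Cd^{-2}$ and $|\tilde m''|\le C$ (de Boor, 2001). Comparison with $\tilde m$, together with A1 in case (i), gives
$$\int_a^b(m_\circ-m_0)^2\le CK^{-4},\qquad \int_Im_\circ''^2\le C.$$
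By (6.2) below, $|m_\circ-m_0|\le CK^{-3/2}$ and $|m_\circ'-m_0'|\le CK^{-1/2}$ on $I$. Thus A4 holds with $K\alpha\to0$. The design conditions give $\mathbb ML(h)^2+\lambda P(v)\ge c\|h\|^2$. Lemmas 1 and 2 give $|\mathbb M[eB(h,h)]|\le CK\alpha\|h\|^2$, so $H$ is bounded below.

It remains to show that $|m_\circ'''|\le CK^2$, for then $|m_\circ''|\le CK$ follows by interpolation. In case (i) this is the inverse inequality applied to $m_\circ'$. In case (ii), the normal equations say that $\lambda m_\circ''$ is the $L^2(I_0)$ projection onto linear splines of
$$\Psi(t)=\mathrm E\big[(m_0-m_\circ)(T)\,(T-t)_+\big].$$
The Lipschitz constant of $\Psi$ is at most $CK^{-2}$. The projection has norm at most 3 in the uniform norm (Ciesielski, 1963). Subtracting the linear interpolant of $\Psi$ shows that it multiplies Lipschitz constants by at most 7. Hence $|m_\circ'''|\le CK^{-2}/\lambda=CK^2$.

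**Remark 1** Example 2 also covers symmetric errors with bounded fourth moment and $n\mathrm P(|\epsilon|>r^{1/20}/2)\to0$. These include Gaussian errors when $n$ is polynomial in $r$. Truncating such errors leaves $\theta_\circ$ and $H$ unchanged, and alters the data with probability tending to zero.

**Remark 2** Our assumptions and those of SLP are not nested. They allow nonquadratic penalties and do not impose the spacing condition in A3. We need neither a Lindeberg condition nor a Lipschitz Hessian. The penalties in both of their spline models are quadratic.

## 4 The A-optimal Distribution without Truncation

In this section we remove A5 in the conditional setting of Example 1. The A-optimal distribution derived by SLP is
$$\hat\pi_i\propto\|S_i\|=|e_i|\,\|H^{-1}L_i\|.$$
It violates A5 when some residuals are near zero. If $\|L_i\|\ge c\sqrt q$ for all $i$, it still satisfies $n\hat\pi_i\ge c|e_i|$, because $\|H\|\le C$ and $\mathbb M_n\|S\|\le C\sqrt q$.

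**Theorem 2** *(No Truncation)* *Let the data be nonrandom, let $K$ be bounded, and take $\hat\theta=\theta_\circ$. Assume A1–A4, and replace A5 by*
$$n\pi_i\ge c|e_i|\ \text{ for all } i,\qquad \mathbb M_n\mathbf 1(|e|\le t)\le Ct\ \text{ for } t\ge r^{-2/3}.\tag{4.1}$$
*If $p\log^4r=o(\sqrt r)$, then a local solution $\hat\theta^*$ exists and can be chosen to be a local minimizer. It satisfies (3.3), and (3.4) for every nondegenerate $\ell$.*

Under these conditions, omitting truncation costs at most a logarithmic factor in the dimension.

## 5 The Bias and the Sharpness of the Rate

In this section we describe what happens when $K(p+K)$ is of order $\sqrt r$.

### 5.1 The Bias

Define a quadratic map $\mathcal C$ by
$$\langle\mathcal C(\Delta),h\rangle=\mathbb M\big[\tfrac12B(\Delta,\Delta)L(h)+L(\Delta)B(\Delta,h)\big].$$
With $h=H^{-1}\ell$, put
$$\kappa_n=-\mathbb M_n\big[w\,\langle AS+\mathcal C(S),h\rangle\big],\qquad \mu_n=\frac{\kappa_n}{\sqrt r\,s_n}.\tag{5.1}$$

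**Theorem 3** *(The Critical Rate)* *Assume A1–A5, $K(p+K)=O(\sqrt r)$, $K\alpha\to0$ and $r=o(n)$. Then local solutions exist and can be chosen to be local minimizers. For any local solutions and every nondegenerate $\ell$,*
$$\sup_t\Big|\mathrm P^*\big(\sqrt r\,\langle\ell,\hat\theta^*-\hat\theta\rangle/s_n\le t\big)-\Phi(t-\mu_n)\Big|=o_P(1).$$
*In particular, (3.4) holds if and only if $\mu_n=o_P(1)$.*

### 5.2 Sharpness

Let $x=(T,Z^t)^t$ and $y=T+\epsilon$. Here $T$ is uniform on $[0,1]$, the $p-1$ coordinates of $Z$ and the error $\epsilon$ are uniform on $\{-1,1\}$, and all are independent. Fit i.i.d. data from this model with the unpenalized cubic splines of Example 2(i).

**Theorem 4** *(Sharpness)* *Let $p\ge2$ and $d\ge4$ be any sequences with $d(p+d)/\sqrt r\to\tau_0\in(0,\infty)$, and let $r=o(n)$. In the model above, A1–A4 hold with $K=d$ and $\alpha=0$. There are probabilities with $1/3\le n\pi_i\le3$, depending only on the covariates, and a nondegenerate $\ell$, such that*
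$$\mathrm P(\mu_n\ge c\tau_0)\to1$$
*for an absolute constant $c>0$. Hence (3.4) and the linear representation in (3.3) fail for all local solutions.*

**Remark 3** The theorem applies whatever the ratio of $p$ to $d$. So neither the term $Kp$ nor the term $K^2$ in Theorem 1 can be weakened over the class A1–A5. We do not claim sharpness for each particular penalty or sampling distribution. Indeed, if $d\to\infty$, formula (6.11) shows that the contrasts used in the proof have $\mu_n=o_P(1)$ under uniform sampling. Their shift is caused by the sampling probabilities.

## 6 Proofs

Throughout this section, $\tau=O(1)$ and $r$ is large. We assume A1–A5, except in the proof of Theorem 2.

We have $K\le Cr^{1/4}$ and $r^{-1/2}\le\rho\le Cr^{-1/4}$. The three quantities
$$K\rho=(K\tau)^{1/2}r^{-1/4},\qquad K^4\rho^3=K^{5/2}\tau^{3/2}r^{-3/4},\qquad \sqrt rK^2\rho^3=\tau K\rho$$
are all $O(r^{-1/8})$. With $\eta=\rho\log^2r$, it follows that
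$$K\eta+K^2\eta^{3/2}+\sqrt r\,K^2\eta^3=O(r^{-1/20}).\tag{6.1}$$

Divide $[a,b]$ into $\lceil K\rceil$ equal cells $J$. Let $J^+$ be the $1/K$-neighborhood of $J$, and put $[g]_J=\sup_{J^+}(|g|+|g'|/K)$. Rescaling and subtracting a linear Taylor polynomial give
$$[g]_J^2\le C\Big(K\int_Jg^2+K^{-3}\int_{J^+}g''^2\Big).\tag{6.2}$$
Thus $\sum_J[g]_J^2\le CK\|g\|^2$ for $g\in\mathcal S$, by A1.

Let $\tilde x=(x_2,\dots,x_p)^t$ and $\zeta=1+|e|$. We write $h=(u,v)$ and $\Delta=(\gamma,g)$. For an observation with $T\in J$, define the local sizes
$$|u|_x=\|u\|+|\tilde x^tu|,\qquad |h|_x=|u|_x+[v]_J .$$
Then $|h|_x\le C\sqrt q\,\|h\|$. Hölder's inequality and A3 within each cell, followed by Cauchy–Schwarz over the cells, give
$$\mathbb M\big[|u|_x|h_1|_x|h_2|_x\big]\le C\|u\|\,\|h_1\|\,\|h_2\|.\tag{6.3}$$

### 6.1 Five Lemmas

Put $\iota(\gamma)=x^t\beta(\phi_\circ+\gamma)$ and $M(\gamma)=m_\circ(\iota(\gamma))$. Then
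$$\begin{aligned}L(h)&=M'(0)u+v(T),\\ B(\Delta,h)&=M''(0)[\gamma,u]+g'(T)\,\iota'(0)u+v'(T)\,\iota'(0)\gamma.\end{aligned}\tag{6.4}$$
Let $D=f_{\theta_\circ+\Delta}-f_{\theta_\circ}$ and $N(\Delta,h)=\langle\nabla f_{\theta_\circ+\Delta},h\rangle-L(h)$. For a large constant $C_0\ge1$, define
$$V=|\gamma|_x|h|_x+|u|_x|\Delta|_x,\qquad \Omega(g)=\int_{|t-T|\le C_0|\gamma|_x}|g''(t)|\,dt,$$
$$U(\Delta,h)=K^2|\gamma|_xV+|u|_x\Omega(g)+|\gamma|_x\Omega(v).$$

**Lemma 1** *We have $|L(h)|\le C|h|_x$ and $|B(\Delta,h)|\le CKV$. If $C_0|\gamma|_x\le1/K$, then*
$$|N|\le CKV,\qquad |N-B|\le CU,$$
$$|D-L(\Delta)|\le CK|\Delta|_x^2,\qquad |D-L(\Delta)-\tfrac12B(\Delta,\Delta)|\le CU(\Delta,\Delta).$$

**Proof.** With $\varrho(\phi)=(1+\|\phi\|^2)^{-1/2}$,
$$\iota(\gamma)=\varrho(\phi_\circ+\gamma)\big\{T/\varrho(\phi_\circ)+\tilde x^t\gamma\big\}.$$
The first three derivatives of $\varrho$ are bounded in operator norm, and $T/\varrho(\phi_\circ)$ is bounded. Hence, for $|\gamma|_x\le1$ and $k=1,2,3$,
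$$|\iota^{(k)}(\gamma)[u_1,\dots,u_k]|\le C\prod_i|u_i|_x .$$
Choose $C_0$ so that $|\iota(\gamma)-T|\le C_0|\gamma|_x$. All arguments of the splines then lie in $J^+$.

By A2, the map $t\mapsto M'(t\gamma)u$ on $[0,1]$ has derivative at most $CK|\gamma|_x|u|_x$ in absolute value. That derivative is Lipschitz with constant $CK^2|\gamma|_x^2|u|_x$. Now
$$N=\{M'(\gamma)-M'(0)\}u+g'(\iota(\gamma))\,\iota'(\gamma)u+v(\iota(\gamma))-v(T).$$
The bounds on $L$, $B$, $N$ and $N-B$ follow from these facts and the inequalities
$$|g'(\iota(\gamma))-g'(T)|\le\Omega(g),\qquad |v(\iota(\gamma))-v(T)-v'(T)(\iota(\gamma)-T)|\le C_0|\gamma|_x\Omega(v).$$
The last two bounds follow from $D-L(\Delta)=\int_0^1N(t\Delta,\Delta)\,dt$. □

Let $\mathcal C_h$ be the symmetric operator with $\langle\mathcal C_h\Delta,\Delta\rangle=\langle\mathcal C(\Delta),h\rangle$. Lemma 1 and (6.3) give
$$\|\mathcal C_h\|\le CK\|h\|.\tag{6.5}$$

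**Lemma 2** *For $\mathbb Q\in\{\mathbb M,\mathbb M_n,\mathbb M^*\}$ there is a variable $\Gamma_{\mathbb Q}\ge1$, determined by $\mathbb Q$ and with $\mathrm E\Gamma_{\mathbb Q}\le C$, such that*
$$\mathbb Q\big[\zeta^4(1+|u|_x^2)\mathbf 1(T\in J)\big]\le\Gamma_{\mathbb Q}|J|,\qquad \mathbb Q\big[\zeta^4|h|_x^2\big]\le C\Gamma_{\mathbb Q}\|h\|^2$$
*for all $\|u\|\le1$, all intervals with $|J|\ge\rho$, and all $h$.*

**Proof.** Cover $[a,b]$ by disjoint intervals $J$ of length $\rho$, and put $\bar x=(1,\tilde x^t)^t$. Let $X$ be the block diagonal matrix with blocks $\rho^{-1}\zeta^4\bar x\bar x^t\mathbf 1(T\in J)$. Its dimension is at most $Cr$, and $\|\mathbb MX\|\le C$ by A3 and A4. Also $\|X\|/r\le Cr^{1/5}\rho\le Cr^{-1/20}$.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le\xi$ satisfy
$$\mathrm E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\mathrm EX_j\Big\|+\xi\log k .$$
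It yields $\mathrm E\|\mathbb M_nX\|\le C$. By A5 it also yields $\mathrm E^*\|\mathbb M^*X\|\le2\|\mathbb M_nX\|+C$. Taking $\Gamma_{\mathbb Q}=C(1+\|\mathbb QX\|)$ proves the first bound. Summing over the cells gives the second. □

From now on, $\mathbb Q$ is $\mathbb M_n$ or $\mathbb M^*$, and $\Delta_1=(\gamma_1,g_1)=(\mathbb Q-\mathbb M)S$. Lemmas 1 and 2 give $\|S\|\le C\zeta\sqrt q$. They also give
$$\mathbb M\langle S,\xi\rangle^2\le C\|\xi\|^2,\qquad \mathbb M_n\langle S,\xi\rangle^2\le C\Gamma_{\mathbb M_n}\|\xi\|^2.\tag{6.6}$$
In particular, $\|\mathbb G^*S\|=O_P(\rho)$ and $\|\mathbb G_nS\|=O_P(\sqrt{q/n})$. Let
$$\mathcal D=\big\{\Delta:\ \|\Delta\|\le\eta,\ \ \max_J[g]_J\le\eta,\ \ \mathbb M\mathbf 1(|\gamma|_x>\eta)\le r^{-5}\big\}.$$

**Lemma 3** *With probability tending to one, every $\Delta$ with $\|\Delta-\Delta_1\|\le R$ lies in $\mathcal D$ and satisfies $|\gamma|_x\le\eta$ at every observation used by $\mathbb Q$.*

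**Proof.** Fix $\xi$ with $\|\xi\|\le C\sqrt q$. The summands of $\langle\mathbb G^*S,\xi\rangle$ are bounded by $Cr^{1/20}\rho^2\le Cr^{-1/5}\rho$. By (6.6), their total conditional variance is at most $C\Gamma_{\mathbb M_n}\rho^2$. Work on the event $\Gamma_{\mathbb M_n}\le\sqrt{\log r}$, whose probability tends to one. Bernstein's inequality gives
$$\mathrm P^*\big(|\langle\mathbb G^*S,\xi\rangle|>\rho\log r\big)\le2\exp(-c\log^{3/2}r).$$
In the same way,
$$\mathrm P\big(|\langle\mathbb G_nS,\xi\rangle|>\rho\log r\big)\le2\exp\{-c(n/r)\log^2r\}\le2n^{-c\log r}.$$

The forms $h\mapsto\tilde x^tu$, $h\mapsto v(t)$ and $h\mapsto v'(t)/K$ have norm at most $C\sqrt q$. We apply the two tail bounds to them in three ways.

First, let $x$ be one of the observations in the sum. Condition on it and remove its own summand, which is at most $\rho$. Take a union bound over the $n$ observations for $\mathbb G_nS$, and over the $r$ draws for $\mathbb G^*S$. This gives $|\tilde x^t\gamma_1|\le C\rho\log r$ at all observations used by $\mathbb Q$.

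Second, let $t$ run through a grid of mesh $r^{-2}$ in $I$. By A1 and (6.2), $g_1$ and $g_1'/K$ vary by at most $C\|g_1\|$ between grid points. Hence $\max_J[g_1]_J\le C\rho\log r$.

Third, integrate the tail bounds for fixed $x$ against $\mathbb M$. Markov's inequality gives $\mathbb M\mathbf 1(|\tilde x^t\gamma_1|>2\rho\log r)\le r^{-5}$.

All three conclusions hold with probability tending to one. A change of $\Delta_1$ by at most $R$ changes each local size by at most $C\sqrt qR=C\rho\log r=o(\eta)$. □

Differentiating (2.2) and using the stationarity in A2 gives the identity
$$\tfrac12\nabla Q(\theta_\circ+\Delta;\mathbb Q)=H(\Delta-\Delta_1)+(\mathbb Q-\mathbb M)[A]\,\Delta+\mathbb QF_\Delta,\tag{6.7}$$
where
$$F_\Delta(h)=\{D-L(\Delta)\}L(h)+DN-e(N-B).$$
Let $\chi=\min\{1,(2-|\gamma|_x/\eta)_+\}$. This cutoff equals one when $|\gamma|_x\le\eta$ and vanishes when $|\gamma|_x\ge2\eta$.

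**Lemma 4** *Uniformly over $\Delta\in\mathcal D$ and $\|h\|\le1$,*
$$\big|\mathbb Q[\chi F_\Delta(h)]-\langle\mathcal C(\Delta),h\rangle\big|\le C\alpha K^2\big(\|\Delta\|^2+r^{-1}\big)+o_P(r^{-1/2}).$$

**Proof.** *Step 1: the size of the class.* Where $\chi>0$, Lemma 1 applies, $|\Delta|_x\le3\eta$, and
$$\Omega(g)^2\le C\eta\int_Ig''(t)^2\,\mathbf 1(|t-T|\le2C_0\eta)\,dt .$$
The same holds for $v$. Fubini's theorem, A1 and Lemma 2 give
$$\|\chi\zeta U(\Delta,h)\|_{L^2(\mathbb Q)}\le C\Gamma_{\mathbb Q}^{1/2}K^2\eta^2\|h\|,\tag{6.8}$$
and likewise for $\mathbb M$. Since $|F_\Delta(h)|\le CK\eta^2|h|_x+C|e|U$, the function $\chi F_\Delta(h)$ obeys the bound in (6.8) too.

*Step 2: the fluctuation.* Enlarge the index set to the product of the four sets $\{\|\gamma\|\le\eta\}$, $\{\|g\|\le\eta,\ \max_J[g]_J\le\eta\}$, $\{\|u\|\le1\}$ and $\{\|v\|\le1\}$. Step 1 remains valid on this set.

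A change of size $\varepsilon$ in $g$ or in $\eta v$, measured in $C^1(I)$, changes $\chi F$ by at most $C\varepsilon\zeta(1+|h|_x)$. Both $g$ and $\eta v$ lie in a ball of radius $CK^2\eta$ in the Sobolev space $W^{2,2}(I)$. The unit ball of $W^{1,2}(I)$ has $\varepsilon$-entropy at most $C/\varepsilon$ in the uniform norm (Birman and Solomjak, 1967). We apply this fact to the functions and to their first derivatives.

Next, $g'$ is Hölder of order $1/2$ by A1. So $\chi F$ is Hölder of order $1/2$ in $(\gamma,u)$, with constant at most $r^C$. Altogether, the entropy of the class in $L^2(\mathbb Q)$ at radius $C\Gamma_{\mathbb Q}^{1/2}\varepsilon$ is at most
$$CK^2\eta/\varepsilon+Cp\log(r/\varepsilon),\qquad 0<\varepsilon\le1 .$$

Apply symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3) to $\mathbb G_n$, and conditionally to $\mathbb G^*$. Since $w_i\le1/l_0$ and $n\ge r$,
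$$\begin{aligned}\sqrt r\,\mathrm E\sup\big|(\mathbb Q-\mathbb M)[\chi F]\big|&\le C\int_0^{CK^2\eta^2}\sqrt{K^2\eta/\varepsilon+p\log(r/\varepsilon)}\,d\varepsilon\\&\le C\big(K^2\eta^{3/2}+K^2\eta^2\sqrt{p\log r}\big).\end{aligned}$$
This tends to zero by (6.1), because $\sqrt{p\log r}\le\sqrt r\,\eta$.

*Step 3: the mean of the terms without $e$.* Subtract $\tfrac12B(\Delta,\Delta)L(h)+L(\Delta)B(\Delta,h)$ from the first two terms of $F$. What remains is
$$\{D-L(\Delta)-\tfrac12B(\Delta,\Delta)\}L(h)+\{D-L(\Delta)\}N+L(\Delta)(N-B).$$
After multiplication by $\chi$, its $\mathbb M$-mean is $O(K^2\eta^3)$, by Lemma 1 and (6.8). Removing $\chi$ from the subtracted terms costs at most $CKq^{3/2}\eta^2r^{-5}$. Both errors are $o(r^{-1/2})$.

*Step 4: the mean of the term with $e$.* By A4, $|\mathbb M[\chi e(N-B)]|\le C\alpha\,\mathbb M[\chi U]$. Put $\nu=\|\Delta\|+r^{-1/2}$. It suffices to prove that $\mathbb M[\chi U]\le CK^2\nu^2$.

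For the first term of $U$, this follows from (6.3). For the other two, use
$$\mathbf 1(|t-T|\le C_0|\gamma|_x)\le\frac{\nu^2+C_0^2|\gamma|_x^2}{\nu^2+(t-T)^2}.$$
Split the range of $T$ into intervals of length $\nu$ and apply A3 on each. This gives
$$\mathbb M\big[|u|_x\mathbf 1(|t-T|\le C_0|\gamma|_x)\big]\le C\|u\|\,\nu\sum_{k\ge0}\frac1{1+k^2}.$$
Integrating against $|g''(t)|$ over $I$ yields $\mathbb M[\chi|u|_x\Omega(g)]\le CK^2\nu\|u\|\|g\|$. In the same way, $\mathbb M[\chi|\gamma|_x\Omega(v)]\le CK^2\nu\|\gamma\|\|v\|$. □

**Lemma 5** *Let $\mathbb G,\mathbb G'\in\{\mathbb G_n,\mathbb G^*\}$, with corresponding sample sizes $k,k'\in\{n,r\}$. Then*
$$\|\mathbb GA\|=O_P(r^{-1/16}),\qquad \|(\mathbb GA)(\mathbb G'S)\|=O_P\big(Kq/\sqrt{kk'}\big).$$

**Proof.** Lemma 1 gives $\|Ah\|\le CK\sqrt q\,\zeta|h|_x$. By Lemma 2, the operators $\mathbb MA^2$, $\mathbb M_nA^2$ and $\mathbb M^*A^2$ therefore have norm $O_P(K^2q)$.

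By (6.4) and the formula for $\iota$, the operator $A$ is a sum of a bounded number of rank one operators of norm at most $CKq\zeta$, and one operator on $\mathbb R^{p-1}$ of norm at most $C\zeta$. Its Hilbert–Schmidt norm thus satisfies $\|A\|_{HS}\le CKq\zeta$.

Write $\mathbb GA=k^{-1}\sum_j\bar A_j$ and $\mathbb GS=k^{-1}\sum_j\bar S_j$, where the pairs $(\bar A_j,\bar S_j)$ are independent and centered. For $\mathbb G^*$, these terms include the weights and all expectations are conditional.

For symmetric matrices, $\mathrm{Tr}(XYXY)\le\mathrm{Tr}(X^2Y^2)$. Expanding the fourth power therefore gives
$$\mathrm E\,\mathrm{Tr}(\mathbb GA)^4\le k^{-4}\Big\{\sum_j\mathrm E\,\mathrm{Tr}\bar A_j^4+3\,\mathrm{Tr}\Big(\sum_j\mathrm E\bar A_j^2\Big)^2\Big\}=O_P\big(\tau^4/r+K^2\rho^2\tau^2\big).$$
This is $O_P(r^{-1/4})$, which proves the first claim.

For the second claim with $\mathbb G=\mathbb G'$, separate the off-diagonal and diagonal terms:
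$$\mathrm E\Big\|\sum_{j\ne l}\bar A_j\bar S_l\Big\|^2\le2\Big\|\sum_j\mathrm E\bar A_j^2\Big\|\sum_l\mathrm E\|\bar S_l\|^2=O_P(k^2K^2q^2),$$
$$\Big\|\sum_j\bar A_j\bar S_j\Big\|^2\le\Big\|\sum_j\bar A_j^2\Big\|\sum_j\|\bar S_j\|^2=O_P(k^2K^2q^2).$$

For the two mixed products, condition on the data and use (6.6):
$$\mathrm E^*\|(\mathbb G^*A)(\mathbb G_nS)\|^2\le\frac Cr\|\mathbb M_nA^2\|\,\|\mathbb G_nS\|^2,\qquad \mathrm E^*\|(\mathbb G_nA)(\mathbb G^*S)\|^2\le\frac Cr\,\Gamma_{\mathbb M_n}\|\mathbb G_nA\|_{HS}^2 .$$
Both right sides are $O_P(K^2q^2/(rn))$. □

### 6.2 Proofs of the Theorems

**Proof of Theorem 1.** We first use only $\tau=O(1)$. Consider the ball $\|\Delta-\Delta_1\|\le R$. By Lemma 3, we may insert $\chi$ in the last term of (6.7) and apply Lemma 4.

We then replace $\Delta$ by $\Delta_1$ in every term but the first. By Lemma 5, (6.5) and (6.1), the resulting error is
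$$O_P\big(r^{-1/16}R+K\eta R+KR^2\big)=o_P(r^{-1/2}).$$
Thus, uniformly on the ball,
$$\begin{aligned}\tfrac12\nabla Q(\theta_\circ+\Delta;\mathbb Q)={}&H(\Delta-\Delta_1)+(\mathbb Q-\mathbb M)[A]\,\Delta_1+\mathcal C(\Delta_1)\\&+O_P(\alpha K^2\rho^2)+o_P(r^{-1/2}).\end{aligned}\tag{6.9}$$
By Lemma 5, (6.5) and A4, the second, third and fourth terms are $O_P(K\rho^2)=O_P(\tau r^{-1/2})$.

On the boundary of the ball, the inner product of (6.9) with $\Delta-\Delta_1$ is at least $cR^2-R\,O_P(r^{-1/2})$. This is positive with probability tending to one. The minimum of $Q$ over the ball is then attained in the interior, so it is a local minimizer and a local solution.

At any local solution, the left side of (6.9) vanishes. Hence
$$\|\Delta-\Delta_1\|=O_P(\tau r^{-1/2})+o_P(r^{-1/2}).$$
Now let $\tau\to0$. Subtracting the expansions for $\mathbb M^*$ and $\mathbb M_n$ gives (3.3).

Given the data, $\langle\ell,\mathbb G^*S\rangle$ is the centered mean of $r$ i.i.d. variables with variance $s_n^2$. With $h=H^{-1}\ell$, their fourth moment is at most
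$$l_0^{-3}\,\mathbb M_n[e^4L(h)^4]\le Cq\,\mathbb M_n[\zeta^4|h|_x^2]=O_P(q)=o_P(r).$$
Lyapunov's theorem applies along subsequences on which the Lyapunov ratio tends to zero almost surely. By Markov's inequality, the remainder in (3.3) is also conditionally negligible in probability. This proves (3.4). □

**Proof of Corollary 1.** By Lemmas 1 and 3, $|\hat e-e|\le C\eta$ and $|\hat L(h)-L(h)|\le CK\eta|h|_x$ on the subsample. The first part of Lemma 5 also holds for the operator $h\mapsto L(h)L$ in place of $A$, with the same proof. Moreover, $|\mathbb M[eB(h,h)]|\le CK\alpha\|h\|^2$. Hence $\|\hat H-H\|=o_P(1)$.

By Lemma 2, the numbers defining $\hat s^2$ differ from $w_j^*\langle\ell,S_j^*\rangle$ by $o_P(1)$ in empirical mean square. By the fourth moment bound above, the sample variance of the latter is $s_n^2+o_P(1)$. □

**Proof of Theorem 2.** Here $\mathbb G_n=0$, $|e_i|\le C$, and $w_i|e_i|\le C$ whenever $\pi_i>0$. An observation with $\pi_i=0$ has $S_i=0$; for it we put $w_i=\infty$. Thus
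$$\|w_1^*S_1^*\|\le C\sqrt q,\qquad \mathrm E^*\langle w_1^*S_1^*,\xi\rangle^2\le C\|\xi\|^2.\tag{6.10}$$
These two bounds are all that Lemma 3 and the Lyapunov argument require of the weights. It therefore suffices to show that the last two terms of (6.7) are $o_P(r^{-1/2})$, uniformly on the ball.

Put $W=\sqrt r\log r$. By (4.1), $\mathbb M_n\mathbf 1(w>t)\le C/t$ for $1\le t\le W$. Hence $\mathbb M_n[w\mathbf 1(w\le W)]\le C\log r$. The probability of drawing any weight above $W$ is at most $Cr/W^2\to0$, and we work on the complementary event.

The matrix $\mathbb M^*[\bar x\bar x^t\mathbf 1(w\le W)]$ has a mean of bounded norm. Its variance in the Hilbert–Schmidt norm is at most $Cp^2\log r/r\to0$. Since $K$ is bounded, $\mathbb M^*|h|_x^2\le C\|h\|^2$ for all $h$, with probability tending to one.

The measure $|e|\,d\mathbb M^*$ receives mass at most $C/r$ from each draw, and its mean is at most $C\mathbb M_n$. So Lemma 2 and (6.8) hold for this measure, with the same proofs. It follows that, uniformly in $\|h\|\le1$,
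$$\mathbb M^*|F_\Delta(h)|\le C\eta^2\,\mathbb M^*|h|_x+C\,\mathbb M^*[|e|U]=O_P(\eta^2)=o_P(r^{-1/2}).$$

For the remaining term, write $\mathbb G^*A=\mathbb G^*A'-A''$, where $A'=A\mathbf 1(w\le W)$ and $A''=\mathbb M_n[A\mathbf 1(w>W)]$. Then
$$\|\mathbb G^*A'\|_{HS}=O_P\big(q\sqrt{\log r/r}\big),\qquad \|A''\|_{HS}\le Cq/W .$$
Consequently $\|\mathbb G^*A\|R=o_P(r^{-1/2})$. By (6.10), $\mathrm E^*\|A''\Delta_1\|^2\le C\|A''\|_{HS}^2/r=o(1/r)$.

Finally, split $(\mathbb G^*A')\Delta_1$ as in Lemma 5, with $\bar A_j$ now formed from $A'$. By (6.10),
$$\mathrm E^*\|\bar A_1\bar S_2\|^2\le C\,\mathrm E^*\|\bar A_1\|_{HS}^2\le Cq^2\log r,$$
so the off-diagonal part is $O_P(q\sqrt{\log r}/r)$. For $\|h\|\le1$, we have $|\langle\bar A_j\bar S_j,h\rangle|\le Cq(w_j^*|h|_{x_j^*}+1)$, so the diagonal part is $O_P(q/r)$. Both are $o_P(r^{-1/2})$. □

**Proof of Theorem 3.** Existence and (6.9) were proved under $\tau=O(1)$. The term $O_P(\alpha K^2\rho^2)$ is now $o_P(r^{-1/2})$. By Lemma 5 and (6.5), each quadratic term containing $\mathbb G_n$ is $O_P(Kq/\sqrt{rn})=o_P(r^{-1/2})$.

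Let $h=H^{-1}\ell$ and $Y=Ah+\mathcal C_hS$. Subtracting the two versions of (6.9) gives
$$\langle\ell,\hat\theta^*-\hat\theta\rangle=\langle\ell,\mathbb G^*S\rangle-\langle\mathbb G^*Y,\mathbb G^*S\rangle+o_P(r^{-1/2}).$$
We have $\mathbb M_n[\zeta^2\|Y\|^2]=O_P(K^2q)$, and $\|\mathbb M_nS\|=O_P(1)$ by (6.6). Therefore
$$\mathrm E^*\langle\mathbb G^*Y,\mathbb G^*S\rangle=\frac{\mathbb M_n[w\langle Y,S\rangle]-\langle\mathbb M_nY,\mathbb M_nS\rangle}{r}=-\frac{\kappa_n}r+O_P\Big(\frac{K\sqrt q}r\Big).$$

By (6.6), the off-diagonal part of $\langle\mathbb G^*Y,\mathbb G^*S\rangle$ has conditional variance $O_P(K^2q/r^2)$. The diagonal part has conditional variance $O_P(K^2q^2/r^3)$. Since $K\sqrt q/r=K\rho\,r^{-1/2}=o(r^{-1/2})$,
$$\langle\ell,\hat\theta^*-\hat\theta\rangle=\langle\ell,\mathbb G^*S\rangle+\kappa_n/r+o_P(r^{-1/2}).$$
The Lyapunov argument of Theorem 1 completes the proof. □

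**Proof of Theorem 4.** Take $\phi_\circ=0$ and $m_\circ(t)=t$. Then $e=\epsilon$ and
$$L(h)=Z^tu+v(T),\qquad B(\Delta,h)=g'(T)Z^tu+v'(T)Z^t\gamma-T\gamma^tu .$$
Hence $H$ is the identity, and A2 and A4 hold with $\alpha=0$. Condition A1 is the inverse inequality, and A3 follows from Khintchine's inequality.

Put $\varphi(v)=v(1)-v(0)-\frac12\int_0^1tv(t)\,dt$. Direct integration gives
$$\langle\mathcal C(\Delta),h\rangle=\gamma^tu\Big\{2g(1)-2g(0)-\int_0^1tg(t)\,dt\Big\}+\|\gamma\|^2\varphi(v).$$
Let $o_1,\dots,o_d$ be an orthonormal basis of $\mathcal S$, and put $\mathcal K_t(s)=\sum_jo_j(t)o_j(s)$. Then $S=\epsilon(Z,\mathcal K_T)$ and $\int_0^1s\,\mathcal K_t(s)\,ds=t$. Substitution yields
$$-\mathrm E\big[\langle AS+\mathcal C(S),h\rangle\mid x\big]=Z^tu\,\psi(T)+(p-1)\{v'(T)-\varphi(v)\},\tag{6.11}$$
where
$$\psi(t)=\sum_jo_j(t)o_j'(t)-2\mathcal K_t(1)+2\mathcal K_t(0).$$

We shall find $h$ with $c\le\|h\|\le C$ and a function $\omega(x)\in[1,3]$ such that the expectation of $\omega$ times (6.11) is at least $c\,d(p+d)$. Let $d_0=d-3$ be the number of knot intervals.

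*Case $p\ge d$.* Let $v_0$ be the alternating sum of the cardinal cubic B-splines with knot spacing $1/d_0$. Then $|v_0|\le1$, and its values at successive knots alternate between $1/3$ and $-1/3$. Choose its sign so that $v_0(1)\ge v_0(0)$.

Put $v=v_0+4\varphi(v_0)$. Since $\varphi(1)=-1/4$, we have $\varphi(v)=0$ and $|v|\le10$. Also $\|v\|\ge c$, because on each rescaled knot interval $v$ is, up to sign and an additive constant, one fixed nonconstant cubic.

Take $h=(0,v)$ and $\omega=2+\mathrm{sgn}\,v'(T)$. The expectation in question is
$$(p-1)\Big\{2v(1)-2v(0)+\int_0^1|v'|\Big\}\ge\tfrac23(p-1)d_0\ge c\,d(p+d).$$

*Case $p<d$.* Let $u$ be the first coordinate vector. Take $h=(u,0)$ and $\omega=2+Z_1\,\mathrm{sgn}\,\psi(T)$. The expectation is $\int_0^1|\psi|$.

On a knot interval, $\psi$ is a polynomial of degree five. Its leading coefficient is $3\sum_ja_j^2$, where $a_j$ is the cubic coefficient of $o_j$ on that interval. The B-spline whose support begins with this interval has cubic coefficient $d_0^3/6$ there, and its squared norm is at most $1/d_0$. Cauchy–Schwarz therefore gives $\sum_ja_j^2\ge d_0^7/36$.

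A monic quintic has $L^1$ norm at least $cd_0^{-6}$ on an interval of length $1/d_0$. Summing over the $d_0$ intervals gives
$$\int_0^1|\psi|\ge cd_0^2\ge c\,d(p+d).$$

In either case, take $\ell=h/\|h\|$ and $\pi_i\propto1/\omega(x_i)$. Then $w_i=\omega(x_i)\,\mathbb M_n[1/\omega]$ lies in $[1/3,3]$. The variable $\omega\langle AS+\mathcal C(S),h\rangle$ has second moment $O(K^2q^2)$, so its sample mean is within $O_P(Kq/\sqrt n)$ of its expectation. Thus $\kappa_n\ge c\,d(p+d)$ with probability tending to one.

Since $L(\ell)$ is bounded and $\mathbb ML(\ell)^2=1$, we also have $1/4\le s_n^2\le4$ with probability tending to one. So $\ell$ is nondegenerate and $\mathrm P(\mu_n\ge c\tau_0)\to1$. By Theorem 3, (3.4) fails. The linear representation in (3.3) would imply (3.4), so it fails as well. □
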